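\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm,amsmath,float,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vol}{vol}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\def\eps{\epsilon}\def\bbR{\mathbb{R}}\def\cS{\mathcal{S}}
\def\ba{\mathbf{a}}\def\bff{\mathbf{f}}\def\bg{\mathbf{g}}
\def\bu{\mathbf{u}}\def\bv{\mathbf{v}}\def\bx{\mathbf{x}}\def\by{\mathbf{y}}
\def\bD{\mathbf{D}}\def\bI{\mathbf{I}}\def\bU{\mathbf{U}}
\def\bW{\mathbf{W}}\def\bZ{\mathbf{Z}}
\floatstyle{ruled}
\newfloat{algo}{thp}{lop}
\floatname{algo}{Algorithm}

\begin{document}
\title{A Short Proof That Spectral Clustering Recovers\\ Clusters of Mixed Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
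\maketitle

{\small\noindent{\bf Abstract.}
For points drawn near separated surfaces of arbitrary dimensions and sizes, Arias-Castro proved that the spectral method of Ng, Jordan and Weiss labels every point correctly with probability tending to one. We give an elementary proof of this theorem in its full generality. The only random event we use is that each cluster is connected in the neighborhood graph. The spectral embedding is then nearly constant on each cluster, and distinct clusters point in distinct directions because any $K-1$ vectors in $\bbR^K$ have a common normal. The argument involves no spectral gap, no matrix perturbation theory and no concentration inequality.\par}

\section{Introduction}

Spectral clustering is usually explained by comparison with an ideal graph having no edges between clusters. To make the comparison rigorous, one bounds the spectral gap of the ideal graph, controls the perturbation, and shows that the embedded points gather around $K$ orthogonal vectors. Arias-Castro~\cite{AC} carried out this program in a nonparametric model allowing for clusters of mixed dimensions. Our purpose is to reach his conclusion without any of these three steps.

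\subsection{Mathematical framework}
\label{sec:setting}

The model is that of~\cite{AC}. We write $B(\bx,t)$ for the set of points of $[0,1]^D$ at Euclidean distance at most $t$ from $\bx$, and likewise $B(S,t)$ for a set $S$. Fix $\kappa\ge1$. For $1\le d\le D$, the class $\cS_d(\kappa)$ consists of the measurable connected sets $S\subset[0,1]^D$ with
\begin{equation}\label{eq:vol}
\kappa^{-1}t^d\le\vol_d(B(\by,t)\cap S)\le\kappa t^d,\qquad \forall\by\in S,\ \forall t\in[0,\diam(S)].
\end{equation}
The class $\cS_0(\kappa)$ consists of single points.

Take surfaces $S_k\in\cS_{d_k}(\kappa)$, $k=1,\dots,K$, at distance at least $\delta$ from one another, and a noise level $\tau\ge0$. The $k$th cluster is an i.i.d.\ sample of size $N_k\ge2$ from a distribution $\Psi_k$ whose density with respect to the uniform distribution on $B(S_k,\tau)$ (on $S_k$ if $\tau=0$) lies between $\kappa^{-1}$ and $\kappa$. The pooled sample is $\bx_1,\dots,\bx_N$, and $I_k$ indexes the $k$th cluster. A method is {\em perfectly accurate} if it returns the partition $I_1,\dots,I_K$. We may suppose that $\tau\le\sqrt D$, since a larger value yields the same neighborhoods.

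\subsection{In this paper}

Section~\ref{sec:NJW} states the theorem on spectral clustering from~\cite{AC} and splits it into two propositions, one on connectivity and one on deterministic weighted graphs. In Section~\ref{sec:discussion} we read off a finite-sample bound, as well as the guarantees of~\cite{AC} for connected components and single linkage. Section~\ref{sec:proofs} contains the proofs, apart from a volume computation placed in Appendix~\ref{sec:aux}. The only result we quote is the Courant--Fischer formula.

\subsection{Related work}

The proof in~\cite{AC} verifies four conditions formulated by Ng, Jordan and Weiss~\cite{NJW}. This takes Hoeffding's inequality for the degrees, an isoperimetric estimate for the random graph, and Cheeger's inequality. The conditions are then exploited through a bound on the perturbation of the normalized affinity matrix, a perturbation theorem for eigenprojections, and an alignment of bases by principal angles. None of this is needed here. We do keep the covering argument behind~\cite[Th.~1]{AC}, which is standard for random geometric graphs~\cite{Penrose}, and a one-sided version of the volume estimate~\cite[Lem.~1]{AC}. Both are proved below, including the cases left to the reader in~\cite{AC}: $\tau=0$, shrinking surfaces and non-uniform sampling.

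Among later analyses, the structure theorem of Peng, Sun and Zanetti~\cite{PSZ}, given a short proof by Macgregor and Sun~\cite{MS}, offers an alternative to matrix perturbation. It still requires a lower bound on the $(K+1)$st eigenvalue of the Laplacian, and is followed by estimates on the lengths and mutual distances of approximate cluster centers.

The closest work is that of Hofmeyr~\cite{Hofmeyr}, on maximum margin clustering and level sets. He bounds the distances within an embedded cluster by comparing the eigenvectors' energy with a cut and summing along paths. Step~1 in Section~\ref{proof:graph} is his argument, with minor changes. To separate the clusters, he shows that a $K\times K$ matrix of rescaled representatives is nearly orthogonal, by means of entrywise estimates on its Gram matrix, Weyl's inequality and a comparison with its polar factor. A further result then accommodates the normalization by the degrees. Our Step~2 replaces this part with a single inequality, which also bounds the embedded points away from the origin and so handles the row normalization of~\cite{NJW}. It starts from the isotropy of the spectral embedding, an identity familiar from Lee, Oveis Gharan and Trevisan~\cite{LOT}. Our contribution is this step, and the resulting reduction of the theorem of~\cite{AC} to connectivity.

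\subsection{Additional notation}

The quantities $D,K,\kappa$ and the kernel are fixed, and everything else may depend on $N$. We set $a\vee b=\max(a,b)$. We write $a\prec b$, or $b\succ a$, if $a\le Cb$ with $C$ depending only on $D$ and $\kappa$, and $a\asymp b$ if $a\prec b\prec a$. The notation $a\gg b$ means $b/a\to0$ as $N\to\infty$, and ``with high probability'' means with probability tending to one.

\section{Spectral clustering based on pairwise distances}
\label{sec:NJW}

Let $\phi:[0,\infty)\to[0,1]$ be non-increasing and continuous at $0$, with $\phi(0)=1$. Given a scale $\eps>0$, the affinities are
\begin{equation}\label{eq:W}
W_{ij}=\phi(\|\bx_i-\bx_j\|/\eps)\quad\text{for } i\ne j,\qquad W_{ii}=0.
\end{equation}

\subsection{The method of Ng, Jordan and Weiss}

Algorithm~\ref{algo:NJW} is the method analyzed in~\cite{AC}, where $K$-means is stopped after one iteration. Our proof allows any positive number of iterations, any choice of eigenvectors and any way of breaking ties. Angles may be measured either between vectors or between the lines they span.

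\begin{algo}[ht]
\caption{Spectral clustering~\cite{NJW}}
\label{algo:NJW}
\begin{tabular}{p{6in}}
{\bf Input:} an affinity matrix $\bW$ and the number of clusters $K$\\
{\bf Output:} a partition of $\{1,\dots,N\}$\\[.05in]
{\bf Steps:}\\
{\bf 1:} Set $D_i=\sum_jW_{ij}$, $\bD=\diag(D_1,\dots,D_N)$ and $\bZ=\bD^{-1/2}\bW\bD^{-1/2}$.\\
{\bf 2:} Form $\bU\in\bbR^{N\times K}$, whose columns are orthonormal eigenvectors for the top $K$ eigenvalues of $\bZ$.\\
{\bf 3:} Scale the rows of $\bU$ to unit length, obtaining $\bv_1,\dots,\bv_N$.\\
{\bf 4:} Take any $\bv_i$ as first centroid. Until there are $K$ centroids, add a $\bv_i$ whose smallest angle with the current centroids is as large as possible.\\
{\bf 5:} Run $K$-means on $\bv_1,\dots,\bv_N$ from these centroids and return its partition.
\end{tabular}
\end{algo}

With $L_k=\tau\vee\diam(S_k)$, define
$$
\rho_k=L_k\left(\frac{\log N_k}{N_k}\right)^{1/d_k}\ \vee\ L_k^{d_k/D}\,\tau^{1-d_k/D}\left(\frac{\log N_k}{N_k}\right)^{1/D},
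$$
where the first term is zero if $d_k=0$.

\begin{theorem}[Th.~2 in~\cite{AC}]\label{th:main}
In the model of Section~\ref{sec:setting}, suppose that
$$
\eps\gg\max_k\rho_k\qquad\text{and}\qquad\delta-2\tau\ge\omega_N\eps,
$$
where $N^q\phi(\omega_N)\to0$ for every $q>0$. Then, with high probability, Algorithm~\ref{algo:NJW} applied to the affinities~\eqref{eq:W} is perfectly accurate.
\end{theorem}
In Section~\ref{proof:main} we deduce the theorem from the two propositions below, using only $q=6$.

\medskip\noindent{\it Remark.}
We have made the requirement $N_k\ge2$ explicit. Also, \cite{AC} assigns affinity zero to coinciding points, which agrees almost surely with~\eqref{eq:W} unless $\tau=0$ and some $S_k$ is a point. These two conventions are needed for the statement to make sense: without them a degree may vanish, leaving $\bZ$ undefined.

\subsection{Connectivity within a cluster}

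We first need to know that no ball centered in the support of a cluster has too little mass.

\begin{lemma}\label{lem:mass}
There is $c\in(0,1]$, depending only on $D$ and $\kappa$, such that for $\bx\in B(S_k,\tau)$ and $0<r\le3L_k$,
$$
\Psi_k(B(\bx,r))\ge
\begin{cases}
c\,r^D/(L_k^{d_k}\tau^{D-d_k}), & r\le8\tau;\\
c\,(r/L_k)^{d_k}, & r>8\tau.
\end{cases}
$$
\end{lemma}
The computation is carried out in Appendix~\ref{sec:aux}. From now on, $c$ denotes this constant.

\begin{proposition}\label{prop:conn}
Let $M\ge2/c$, and let $r>0$ satisfy $r\ge M\rho_k$. With probability at least $1-N_k^{1-cM}$, the graph on $I_k$ that joins $i$ and $j$ when $\|\bx_i-\bx_j\|\le6r$ is connected.
\end{proposition}
See Section~\ref{proof:conn} for the proof.

\subsection{From connectivity to perfect accuracy}

The second proposition is deterministic. It asks for no balance among the cluster sizes or among the degrees.

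\begin{proposition}\label{prop:graph}
Let $\bW$ be a symmetric $N\times N$ matrix with entries in $[0,1]$, and let $I_1,\dots,I_K$ partition $\{1,\dots,N\}$ into clusters of size at least two. Assume that:
\begin{itemize}
\item[] {\bf (C1)} each $I_k$ is connected by the edges $\{i,j\}\subset I_k$ with $W_{ij}\ge1/2$;
\item[] {\bf (C2)} $W_{ij}\le(4N)^{-6}$ whenever $i$ and $j$ are in different clusters.
\end{itemize}
Then Algorithm~\ref{algo:NJW} is well defined and returns $I_1,\dots,I_K$.
\end{proposition}
See Section~\ref{proof:graph} for the proof.

\section{Discussion}
\label{sec:discussion}

\subsection{Finite samples}

Fix $b>0$ with $\phi(b)\ge1/2$, and let $M\ge2/c$. The argument of Section~\ref{proof:main} shows that, for any $N$ and $K$, the method fails with probability at most $\sum_kN_k^{1-cM}$ provided that
$$
\eps\ge(6M/b)\max_k\rho_k,\qquad\delta-2\tau\ge\omega\eps,\qquad\phi(\omega)\le(4N)^{-6}.
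$$
For the Gaussian kernel $\phi(s)=e^{-s^2/2}$, one may take $\omega=\sqrt{12\log(4N)}$. Kernels with polynomial tails are also allowed. We have not tried to optimize the exponent $6$.

\subsection{The other methods}

Suppose that $\phi$ is supported on $[0,\omega]$ and that $\delta-2\tau>\omega\eps$, so that the affinities between clusters vanish. When $\eps\gg\max_k\rho_k$, condition (C1) holds with high probability (Section~\ref{proof:main}), and the connected components of $\bW$ are then exactly the clusters. This is~\cite[Th.~1]{AC}. Single linkage stopped at distance $\eps$ is the special case $\phi(s)={\bf 1}\{s\le1\}$. The results of~\cite{AC} on lower bounds, outliers and the choice of parameters (including the eigengap) are separate statements, which we do not revisit.

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Theorem~\ref{th:main}}
\label{proof:main}

Fix $b>0$ with $\phi(b)\ge1/2$ and put $r=b\eps/6$, so that two data points within distance $6r$ have affinity at least $1/2$. By assumption, $r\ge M\max_k\rho_k$ for some $M=M_N\to\infty$. By Proposition~\ref{prop:conn}, for large $N$, (C1) fails with probability at most $\sum_kN_k^{1-cM}\le K2^{1-cM}$, which tends to zero. Points in different clusters are at least $\delta-2\tau\ge\omega_N\eps$ apart, so their affinity is at most $\phi(\omega_N)$, and (C2) holds for large $N$. Proposition~\ref{prop:graph} now applies. \qed

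\subsection{Proof of Proposition~\ref{prop:conn}}
\label{proof:conn}

Write $n=N_k$ and drop the index $k$ elsewhere. The set $T=B(S,\tau)$ is connected, being the union of the convex sets $B(\by,\tau)$ as $\by$ ranges over the connected closure $\bar S$. Its diameter is at most $3L$, so the graph is complete if $r>3L$. Assume then that $r\le3L$.

By Lemma~\ref{lem:mass} and $r\ge M\rho$, every ball of radius $r$ centered in $T$ has mass at least
$$
p=cM\log(n)/n\ge1/n.
$$
(In the second case of the lemma, $8\tau<3L$ forces $d\ge1$.) Take a maximal disjoint family of such balls. It has at most $n$ members, and each misses the sample with probability at most $e^{-np}=n^{-cM}$. So, with probability at least $1-n^{1-cM}$, each contains a data point. By maximality, every point of $T$ is within $2r$ of one of the centers, and hence the balls $B(\bx_i,3r)$ around the $n$ data points cover $T$. If the graph were disconnected, these balls would form two disjoint closed sets that cover $T$ and both meet it, which is impossible. \qed

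\subsection{Proof of Proposition~\ref{prop:graph}}
\label{proof:graph}

Set $\eta=(4N)^{-6}$ and $h=2N\sqrt\eta=1/(32N^2)$. By (C1), $1/2\le D_i\le N$ for all $i$. Let $\bff_1,\dots,\bff_N\in\bbR^K$ be the rows of $\bD^{-1/2}\bU$. The rows of $\bU$ have norm at most one, so $\|\bff_i\|\le\sqrt2$. Also, $\bv_i=\bff_i/\|\bff_i\|$ provided that $\bff_i\ne0$.

\medskip\noindent{\bf Step 1: the embedding is nearly constant on each cluster.}
For $\bg\in\bbR^N$ and $\bu=\bD^{1/2}\bg$,
\begin{equation}\label{eq:energy}
\bu^T(\bI-\bZ)\bu=\sum_{i<j}W_{ij}(g_i-g_j)^2.
\end{equation}
If $\bg$ is constant on each cluster, (C2) bounds this by
$$
\eta\sum_{i<j}(g_i-g_j)^2\le N\eta\|\bg\|^2\le2N\eta\|\bu\|^2,
$$
and the corresponding vectors $\bu$ form a subspace of dimension $K$. By the Courant--Fischer formula~\cite[Sec.~4.2]{HJ}, the $K$th smallest eigenvalue of a real symmetric matrix is the minimum, over $K$-dimensional subspaces, of the largest Rayleigh quotient on the subspace. Hence the $K$ smallest eigenvalues of $\bI-\bZ$ are at most $2N\eta$.

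It follows that, for any unit vector $\ba\in\bbR^K$, the sum~\eqref{eq:energy} is at most $2N\eta$ when $\bu=\bU\ba$, that is, when $g_s=\ip{\bff_s}{\ba}$ for all $s$. Two indices $i,j$ in the same cluster are joined by a simple path of fewer than $N$ edges, each of weight at least $1/2$. Cauchy--Schwarz along this path gives $(g_i-g_j)^2\le N\cdot2\cdot2N\eta=h^2$. As $\ba$ is arbitrary,
\begin{equation}\label{eq:flat}
\|\bff_i-\bff_j\|\le h\qquad\text{for $i,j$ in the same cluster.}
\end{equation}

\medskip\noindent{\bf Step 2: different clusters point in different directions.}
Fix $i$, and let $J$ consist of one arbitrary index from each of the $K-1$ clusters not containing $i$. Choose a unit vector $\ba\in\bbR^K$ orthogonal to the $K-1$ vectors $\bff_j$, $j\in J$. By~\eqref{eq:flat}, every $\bff_s$ is within $h$ of $\bff_i$ or of one of these vectors. Therefore
$$
1=\|\bU\ba\|^2=\sum_sD_s\ip{\bff_s}{\ba}^2\le N^2\big(|\ip{\bff_i}{\ba}|+h\big)^2,
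$$
and so
\begin{equation}\label{eq:long}
\|\bff_i\|\ge|\ip{\bff_i}{\ba}|\ge\frac1N-h\ge\frac1{2N}.
\end{equation}
In particular, as $i$ is arbitrary, all the $\bv_i$ are well defined. Any $j$ outside the cluster of $i$ may be placed in $J$, and then $\ip{\bv_j}{\ba}=0$. Since $\|\bff_i\|\le\sqrt2$, we obtain
\begin{equation}\label{eq:between}
\|\bv_i\pm\bv_j\|\ge|\ip{\bv_i}{\ba}|\ge\frac1{3N}\qquad\text{for $i,j$ in different clusters.}
\end{equation}
On the other hand, the triangle inequality, \eqref{eq:flat} and~\eqref{eq:long} give
\begin{equation}\label{eq:within}
\|\bv_i-\bv_j\|\le\frac{2\|\bff_i-\bff_j\|}{\|\bff_i\|}\le4Nh=\frac1{8N}\qquad\text{for $i,j$ in the same cluster.}
\end{equation}

\medskip\noindent{\bf Step 3: $K$-means.}
By~\eqref{eq:between} and~\eqref{eq:within}, every angle within a cluster is smaller than every angle between clusters, for vectors and for lines alike. So the initialization always picks from a cluster not yet represented, and ends with one centroid per cluster.

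Suppose now that, for each $k$, the $k$th centroid lies in the convex hull of $\{\bv_i:i\in I_k\}$, as it does initially after relabeling. It is then within $1/(8N)$ of each of these vectors, and at distance at least $1/(3N)-1/(8N)>1/(8N)$ from every other $\bv_j$. Assigning each vector to its nearest centroid thus produces $I_1,\dots,I_K$. The updated centroids lie in the same convex hulls, so every iteration returns this partition. \qed

\appendix

\section{Proof of Lemma~\ref{lem:mass}}
\label{sec:aux}

Drop the index $k$ and let $T=B(S,\tau)$. At the cost of a factor $\kappa$, we may take $\Psi$ uniform. Let $\mu$ be the uniform distribution on $S$ (a point mass if $S$ is a point). Then
\begin{equation}\label{eq:mu}
\mu(B(\by,t))\asymp(t/L)^d\qquad\text{for $\by\in\bar S$ and positive $t\in[\tau,3L]$.}
\end{equation}
Indeed, if $t\ge L$ the ball contains $S$. If $t<L$, then $L=\diam(S)$ and $\vol_d(S)\asymp L^d$, so~\eqref{eq:mu} follows from~\eqref{eq:vol}, which extends to centers in $\bar S$ by approximation. This settles the case $\tau=0$.

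Let $\tau>0$. Each ball $B(\by,\tau)$ has volume $\asymp\tau^D$, as it contains the cube shrunk toward $\by$ by the factor $\tau/\sqrt D$. Take a maximal disjoint family of balls $B(\by_j,\tau)$ centered in $\bar S$. By~\eqref{eq:mu}, it has $\prec(L/\tau)^d$ members. By maximality, the balls $B(\by_j,2\tau)$ cover $\bar S$, so the balls $B(\by_j,3\tau)$ cover $T$, and
\begin{equation}\label{eq:tube}
\vol_D(T)\prec L^d\tau^{D-d}.
\end{equation}
Given $\bx\in T$, pick $\by\in\bar S$ with $\bx\in B(\by,\tau)$.

If $r\le8\tau$, shrink the convex set $B(\by,\tau)$ toward $\bx$ by the factor $r/(8\tau)$. The image lies in $T\cap B(\bx,r)$ and has volume $\succ r^D$.

If $r>8\tau$, then by~\eqref{eq:mu} the number of covering balls $B(\by_j,2\tau)$ that meet $B(\by,r/2)$ is $\succ(r/\tau)^d$. The corresponding disjoint balls $B(\by_j,\tau)$ lie in $T$, within distance $r/2+4\tau<r$ of $\bx$. So $T\cap B(\bx,r)$ has volume $\succ r^d\tau^{D-d}$.

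In either case, dividing by~\eqref{eq:tube} gives the stated bound. \qed

\end{document}
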